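# Local Weights in Semiparametric Dose–Response Estimation: The Cost of a Crossing

Claude

*Autonomous unpublished manuscript*

**Summary.** Parametric and nonparametric estimates of a dose–response curve can be mixed with a weight that varies with the dose, in the hope of gaining precision wherever a wrong model happens to be close to the truth. We ask whether this gain is realized. For a probit fit and a kernel estimate on a growing grid of equally spaced doses, we derive the second-order effect of local mixing on the mean integrated squared error, over an interior dose range and at a fixed smooth curve. A misspecified probit limit must cross the true curve at least twice. If the crossings are transversal and the kernel estimate is undersmoothed, the ideal local weight gains at each crossing. In contrast, every weight given by a fixed, nonzero, symmetric and suitably decaying function of the local *t* statistic loses there, by an explicit amount. So does the bootstrap local weight of Yuan and Yin (2011). Under the same undersmoothing, we show that tangential contact turns the loss of the bootstrap weight into a gain, and we find the rules with the least loss for a given efficiency under the model. A moving window of suitable width avoids the loss, and also avoids a polynomial deterioration that the global weight causes in the worst-case error of an effective dose.

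**Key words:** Bootstrap; Dose–response curve; Effective dose; Model misspecification; Second-order risk; Shrinkage.

## 1. Introduction

In a quantal dose–response study, a subject given dose $x$ responds with probability $p(x)$. A probit model estimates this curve precisely when the model is right, while a kernel estimate remains consistent when it is wrong. Nottingham and Birch (2000) averaged a parametric and a nonparametric fit, and Yuan and Yin (2011) allowed the averaging weight to depend on the dose. The case for a local weight is that a model which is wrong overall can still be accurate in places. In the misspecified example of Yuan and Yin, the estimated weight does peak where the probit fit meets the true curve. We ask whether these peaks improve the estimate.

The theory of such mixtures has concentrated on convergence rates and limiting distributions (Olkin and Spiegelman, 1987; Fan and Ullah, 1999; Mays, Birch, and Starnes, 2001; Lee and Soleymani, 2015). It does not settle our question, because when the two curves meet only at isolated doses, the mixture and its nonparametric component have the same integrated risk to first order.

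A second body of work concerns shrinkage of a single normal mean. Thompson (1968) studied the scalar version of the local weight, and Magnus (2002) compared it with related rules. Every such rule pays for a gain at one parameter value with a loss at others (Blyth, 1951). In large samples this price is usually exhibited along a sequence of unfavorable parameters that changes with the sample size (Brown and Low, 1996; Leeb and Pötscher, 2008). That leaves open what happens at any one curve.

We show that the price is paid at a fixed curve. As the dose passes through a crossing of the two curves, the standardized bias of the parametric fit sweeps the real line at constant speed. Integration over dose therefore averages the scalar risk against a flat prior, under which shrinkage can only lose. The likelihood equations force such crossings to exist. We obtain the exact loss and determine when it can be avoided. The flat-prior property is classical (Pitman, 1939), and rescaling at crossing points is familiar from classification (Hall and Kang, 2005). To our knowledge, the resulting risk expansions and comparisons for mixture estimators are new.

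Section 2 gives the cost of a crossing and two ways in which its sign can be reversed. Section 3 compares local, global, and moving-window weights, and Section 4 treats effective doses. Section 5 discusses the scope of the results. Proofs are in the Appendices.

## 2. Local Mixing at Crossing Points

### 2.1 *Model and Estimators*

Suppose that $m\ge2$ subjects respond independently at each dose $x_i=(i-1/2)/k$, $i=1,\ldots,k$, and let $\bar Y_i$ be the observed response rate. We keep $m$ fixed, let $n=km\to\infty$, and put $\lambda=(m-1)/m$. Except in Section 4, $p:[0,1]\to(0,1)$ is fixed and three times continuously differentiable.

The nonparametric component is the kernel estimate of Müller and Schmitt (1988),

$$\tilde p(x)=\sum_iK_i(x)\bar Y_i,\qquad K_i(x)=\frac1h\int_{(i-1)/k}^{i/k}K\Big(\frac{x-z}{h}\Big)\,dz,$$

where $K$ is a symmetric Lipschitz density supported on $[-1,1]$. The bandwidth is $h=h_0n^{-a}$ with $1/5\le a<1$. The choice $a=1/5$ gives the usual optimal order, and $a>1/5$ is undersmoothing. To leading order, $\tilde p(x)$ has standard deviation $\sigma s(x)$ and bias $\sigma b(x)$, where

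$$\sigma=(nh)^{-1/2},\qquad s^2=p(1-p)\int K^2,\qquad b=\begin{cases}\tfrac12h_0^{5/2}p''\int z^2K(z)\,dz,&a=1/5,\\0,&a>1/5.\end{cases}$$

The parametric component is the maximum likelihood fit $\hat q(x)=\Phi(\hat\theta_1+\hat\theta_2x)$. The likelihood is maximized over a compact convex set $\Theta$ whose interior contains the maximizer $\theta_0$ of the limiting log likelihood. Let $q$ be the probit curve with parameter $\theta_0$, and let $\Delta=p-q$ be the misfit.

Write $D=\tilde p-\hat q$. For a weight $\omega(x)\in[0,1]$, the mixture is

$$\hat p_\omega=\omega\hat q+(1-\omega)\tilde p=\tilde p-\omega D .$$

We compute the mean integrated squared error (MISE) over a closed interval $I\subset(0,1)$ and study the excess risk

$$\mathcal E(\omega)=\mathrm{MISE}(\hat p_\omega)-\mathrm{MISE}(\tilde p).$$

Let $N=\mathrm E\{(\tilde p-p)D\}$ and $Q=\mathrm E(D^2)$. The *ideal local weight* $\omega_0=N/Q$ minimizes the mean squared error at each dose. Here and below, weights are truncated to $[0,1]$ and set to zero when undefined.

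Yuan and Yin estimate $N$ and $Q$ by resampling within doses, with $\tilde p$ standing in for $p$. With exact bootstrap expectations, this gives

$$\hat N=\mathrm E^*\{(\tilde p^*-\tilde p)(\tilde p^*-\hat q^*)\},\qquad \hat Q=\mathrm E^*(\tilde p^*-\hat q^*)^2 .$$

The local, global, and moving-window weights are then

$$\hat\omega_L(x)=\frac{\hat N(x)}{\hat Q(x)},\qquad \hat\omega_G=\frac{\int_I\hat N}{\int_I\hat Q},\qquad \hat\omega_W(x)=\frac{\int_{x-d}^{x+d}\hat N}{\int_{x-d}^{x+d}\hat Q}. \tag{1}$$

The moving window was suggested, but not analyzed, in their concluding section.

A misspecified probit curve always meets the true curve. Indeed, $\theta_0$ satisfies

$$\int_0^1\Delta(x)W(x)\,dx=\int_0^1x\,\Delta(x)W(x)\,dx=0,\qquad W=\frac{\Phi'\{\Phi^{-1}(q)\}}{q(1-q)}>0. \tag{2}$$

If $\Delta\not\equiv0$ changed sign at most once, its product with some nonzero affine function would be nonnegative, contradicting (2). There are thus at least two crossings in $(0,1)$.

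We call a zero $z$ of $\Delta$ *simple*, or transversal, if $\Delta'(z)\ne0$. This is the typical case. Let $P_2$ and $P_3$ be the orthogonal polynomials of degrees two and three for the weight $W$. By (2), adding a small $c_2P_2+c_3P_3$ to $p$ leaves $q$ unchanged. Since $P_2$ and $P_3$ have no common zero, Sard's theorem shows that all zeros of the new misfit are simple for almost every $(c_2,c_3)$.

### 2.2 *Local Semiparametric Estimator*

We treat $\hat\omega_L$ together with a general class of weights. Define the local *t* statistic by

$$T(x)=\frac{D(x)}{\mathrm{se}(x)},\qquad \mathrm{se}(x)^2=\sum_i\frac{K_i(x)^2\,\bar Y_i(1-\bar Y_i)}{m-1}.$$

A *rule* is an even function $\psi:\mathbb R\to[0,1]$, not depending on $n$, that has finitely many discontinuities and satisfies

$$\psi(y)=\gamma y^{-2}+O(|y|^{-3})\quad\text{as }|y|\to\infty$$

for some $\gamma\ge0$. It defines the weight $\psi\{T(x)\}$. Pretests, Akaike weights, and positive-part Stein weights are all of this form. The weight $\hat\omega_L$ behaves like the rule $\psi_\lambda(y)=\lambda/(\lambda+y^2)$.

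When the zeros $z_j$ of $\Delta$ in $I$ are simple, put

$$\kappa(\psi)=\int_{-\infty}^{\infty}y^2\psi(y)^2\,dy,\qquad \Lambda=\sum_j\frac{s(z_j)^3}{|\Delta'(z_j)|}.$$

**THEOREM 1:** *Suppose that all zeros of $\Delta$ in $I$ are simple and interior to $I$.*

*(a) For every rule $\psi$,*

$$\sigma^{-3}\mathcal E\{\psi(T)\}\longrightarrow\kappa(\psi)\Lambda-2\gamma\;\mathrm{PV}\!\int_I\frac{s^2b}{\Delta}\,dx, \tag{3}$$

*where PV denotes the Cauchy principal value.*

*(b) The same limit holds for $\hat\omega_L$, with $\kappa=(\pi/2)\lambda^{3/2}$ and $\gamma=\lambda$. In particular, if $a>1/5$,*

$$\sigma^{-3}\mathcal E(\hat\omega_L)\longrightarrow\frac{\pi}{2}\lambda^{3/2}\Lambda .$$

*(c) If $a>1/5$, the ideal weight satisfies $\limsup\sigma^{-3}\mathcal E(\omega_0)\le-\pi\Lambda$. If $a>3/11$, the limit exists and equals $-\pi\Lambda$.*

The proof is in Appendix B. Parts (b) and (c) show that estimating the weight reverses the sign of its effect. In units of $\sigma^3s(z)^3/|\Delta'(z)|$, a crossing is worth at least $\pi$ to the ideal weight, and it costs the estimated weight nearly $\pi/2$ when $m$ is large. By part (a), changing the rule does not help, because $\kappa(\psi)>0$ unless $\psi$ vanishes almost everywhere.

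The second term in (3) is an interaction with the smoothing bias. It vanishes under undersmoothing, and also at $a=1/5$ for rules with $\gamma=0$. Otherwise we make no claim about its sign. It tends to zero as $I$ shrinks symmetrically to a crossing. Hence even at the optimal bandwidth order, every nonzero rule loses on each sufficiently short interval centered at a simple crossing.

### 2.3 *Weights Using Auxiliary Statistics*

One might try to recognize a crossing from more than $T$. Let $V(x)$ be a vector of further statistics. An example is $\sigma^{-1}$ times the difference between $\tilde p$ and a second kernel estimate with a proportional bandwidth.

Put $g_0(y)=y/(1+y^2)$. We allow any weight $\psi(T,V)\in[0,1]$, symmetric or not, for which $\psi$ is jointly continuous except at finitely many values of $y$, and $g(y,v)=y\psi(y,v)$ satisfies

$$|g(y,v)-\gamma g_0(y)|\le \frac{C(1+|v|)^C}{1+y^2} \tag{4}$$

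for some constants $C$ and $\gamma$. If $a=1/5$, we require $\gamma=0$. Let $\xi=(\tilde p-p)/(\sigma s)$.

**THEOREM 2:** *Suppose that $\Delta$ has one zero $z$ in $I$, which is simple and interior. Suppose that every moment of $V(x)$ is bounded uniformly in $n$ and $x\in I$, and that $\{\xi(x_n),V(x_n)\}$ converges in distribution to $(\xi_0,V_0)$ whenever $x_n\to z$. Then*

$$\sigma^{-3}\mathcal E\{\psi(T,V)\}\longrightarrow\Lambda\,\mathrm E\int\big[g(y,V_0)^2-2\xi_0\{g(y,V_0)-\gamma g_0(y)\}\big]\,dy. \tag{5}$$

*This limit is negative for some allowed weight if and only if, for some bounded continuous $f$,*

$$\lim\frac{\mathrm E\,[\tilde p(z)-\sigma f\{V(z)\}-p(z)]^2}{\mathrm E\{\tilde p(z)-p(z)\}^2}<1 .$$

Thus auxiliary information yields a second-order gain at a crossing exactly when it could have improved the kernel estimate at first order, without any parametric model.

### 2.4 *Tangential Contact*

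A zero $z$ has order $r$ if $\Delta$ is $r$ times continuously differentiable near $z$ and $\Delta^{(r)}(z)$ is its first nonzero derivative there. When $r\ge2$, the standardized misfit lingers near zero, which favors shrinkage. Any tangency is enough to change the sign.

**THEOREM 3:** *Let $a>1/5$. Suppose that the zeros of $\Delta$ in $I$ are interior and of finite order, and that the largest order is $r\ge2$. Then $\sigma^{-2-1/r}\mathcal E(\hat\omega_L)$ converges to a strictly negative limit.*

Consider an undersmoothed estimate and a misfit with at least one zero in $I$, all such zeros being interior and of finite order. By Theorems 1 and 3, the local estimator eventually beats the kernel estimate if and only if the limiting probit curve matches both the level and the slope of the true curve at some dose in $I$.

## 3. Choice of the Weight

### 3.1 *Optimal Pointwise Rules*

The loss at crossings buys efficiency when the model is correct. With $Z$ standard normal, define

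$$\rho(\psi)=\mathrm E\big[Z^2\{1-\psi(Z)\}^2\big].$$

**THEOREM 4:** *If $a>1/5$ and $p=q$, the ratio of the MISE of the mixture to that of $\tilde p$ tends to $\rho(\psi)$ for a rule $\psi$, and to $\rho(\psi_\lambda)$ for $\hat\omega_L$.*

*For each $\rho_0\in(0,1)$, the rule minimizing $\kappa(\psi)$ subject to $\rho(\psi)\le\rho_0$ is, uniquely up to null sets,*

$$\psi(y)=\{1+\exp(y^2/2-\nu)\}^{-1}, \tag{6}$$

*with $\nu$ chosen so that $\rho(\psi)=\rho_0$. The minimum is asymptotic to $\tfrac23\{2\log(1/\rho_0)\}^{3/2}$ as $\rho_0\to0$.*

Rule (6) is the familiar posterior weight for a point mass mixed with a flat prior; Bickel (1983) studied the analogous problem with maximum risk in place of $\kappa$. For $\nu=1$ it is the Akaike weight of Buckland, Burnham, and Augustin (1997). Table 1 shows that this weight improves on the large-$m$ bootstrap weight in both respects.

**Table 1.** *Relative MISE under the model, $\rho$, and cost of a crossing, $\kappa$. The Akaike entries were obtained by numerical integration and the others from closed forms.*

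| Weight | $\psi(y)$ | $\rho$ | $\kappa$ |
|---|---|---|---|
| Bootstrap, $\lambda\to1$ | $1/(1+y^2)$ | 0.47 | 1.57 |
| Akaike | $1/(1+e^{y^2/2-1})$ | 0.38 | 1.38 |
| Positive-part Stein | $\min(1,y^{-2})$ | 0.33 | 2.67 |
| Pretest at the 5% level | $1(y^2\le1.96^2)$ | 0.28 | 5.02 |

### 3.2 *Global and Moving-Window Estimators*

Pooling neighboring discrepancies, as is done in wavelet shrinkage (Cai and Silverman, 2001), separates a crossing from a sustained good fit. The window should be wider than the bandwidth and than the crossing region, whose width is of order $\sigma$. It should be narrower than a region of tangency, whose width is at least of order $\sigma^{1/2}$. We therefore take

$$d=n^{-c},\qquad (1-a)/4<c<\min\{a,(1-a)/2\}, \tag{7}$$

which is possible for every $a\in(1/5,1)$.

**THEOREM 5:** *Let $a>1/5$, and let $d$ satisfy (7).*

*(a) If $p=q$, the MISE of the mixture relative to that of $\tilde p$ tends to $(1+\lambda)^{-2}$ for both $\hat\omega_G$ and $\hat\omega_W$. This is strictly less than $\rho(\psi_\lambda)$.*

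*(b) If $\Delta\not\equiv0$ on $I$, then $\mathcal E(\hat\omega_G)=o(\sigma^3)$. Under the assumptions of Theorem 1, also $\mathcal E(\hat\omega_W)=o(\sigma^3)$.*

*(c) Under the assumptions of Theorem 3, $\sigma^{-2-1/r}\mathcal E(\hat\omega_W)$ converges to a strictly negative limit.*

With undersmoothing, the local weight therefore eventually has a larger MISE than the global weight in two main cases: when the model is right, and when it is wrong with simple crossings in $I$. The proof also shows that $\hat\omega_G\to\lambda/(1+\lambda)$ in probability under the model. The convergence of the weight to one in Theorem 1 of Yuan and Yin (2011) thus does not extend to its bootstrap version in this setting.

## 4. Application to Effective Doses

The global weight has a different weakness. A narrow departure from the model contributes little to the MISE, but it can move an effective dose $\mathrm{ED}_\alpha=p^{-1}(\alpha)$ by many standard errors.

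Fix a strictly increasing probit curve $q_0$ with parameter interior to $\Theta$, fix $x_0$ interior to $I$, and let $\alpha=q_0(x_0)$. Let $\mathcal P$ be a sufficiently small ball around $q_0$ in $C^2[0,1]$. Estimate $\mathrm{ED}_\alpha$ by any point between the smallest and largest solutions of $\hat p_\omega(x)=\alpha$ in $I$, such as their average. If there is no solution, use any point of $I$.

**THEOREM 6:** *Let $a>1/5$, and let $d$ satisfy (7). Then $\sup_{p\in\mathcal P}\mathrm E|\widehat{\mathrm{ED}}_\alpha-\mathrm{ED}_\alpha|$ is $O(\sigma\log n)$ for $\hat\omega_L$ and $\hat\omega_W$, and is of exact order $\sigma^{4/5}$ for $\hat\omega_G$.*

Table 2 collects the comparisons.

**Table 2.** *The three weights in (1), for $a>1/5$ and $d$ as in (7).*

| Weight | Relative MISE, correct model | Excess MISE, simple crossings | Excess MISE, tangency of order $r$ | Worst-case ED error |
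|---|---|---|---|---|
| Local | $\rho(\psi_\lambda)>(1+\lambda)^{-2}$ | $+\frac\pi2\lambda^{3/2}\Lambda\sigma^3$ | negative, order $\sigma^{2+1/r}$ | $O(\sigma\log n)$ |
| Global | $(1+\lambda)^{-2}$ | $o(\sigma^3)$ | $o(\sigma^3)$ | order $\sigma^{4/5}$ |
| Window | $(1+\lambda)^{-2}$ | $o(\sigma^3)$ | negative, order $\sigma^{2+1/r}$ | $O(\sigma\log n)$ |

## 5. Conclusions

A peak in the local weight need not signal a gain in precision. A misspecified probit fit has to cross the true curve, and near a simple crossing the gain at the center is outweighed by the bias introduced on either side. Under undersmoothing, a suitable moving window avoids this loss. It retains the efficiency of the global weight under the model and the protection that the local weight gives to effective doses.

These conclusions are asymptotic, and we have not run simulations. They assume exact bootstrap expectations, a deterministic bandwidth, and rules that do not change with $n$.

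A normal approximation indicates when the loss should become visible. Take $\lambda=1$ and a misfit that grows linearly to $A$ standard errors on each side of a crossing. With $e$ as in Appendix C, the constant $\pi/2$ is replaced by $\int_{-A}^Ae(u)\,du=\pi/2-6/A+O(A^{-3})$. This suggests a net loss relative to the kernel estimate once the misfit reaches about four standard errors. In smaller studies, the local estimator may well improve on the kernel estimate.

## Appendix A: Preliminary Approximations

Throughout, $C$ is a generic constant and $\eta$ is a bound of the form $Cn^{-\epsilon}$. The exponent $\epsilon>0$ may decrease from line to line, so that $\eta$ absorbs powers of $\log n$. Bounds are uniform on a closed subinterval of $(0,1)$ containing $I$ in its interior. Put

$$\xi=\frac{\tilde p-p}{\sigma s},\qquad u=\frac{\Delta}{\sigma s},\qquad y=u+\xi .$$

**LEMMA 1:** *(i) $\mathrm E\xi=b/s+O(\eta)$, $\mathrm{var}(\xi)=1+O(\eta)$, and every moment of $\xi$ is bounded. If $x_n\to x$, then $\xi(x_n)$ converges in distribution to a normal variable with mean $b(x)/s(x)$ and variance one.*

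*(ii) There is an event $\Omega$, with $\Pr(\Omega^c)=O(n^{-j})$ for every $j$, on which for all $x$*

$$|\xi|\le\log n,\qquad D=\sigma s\{y+O(\eta)\},\qquad \mathrm{se}=\sigma s\{1+O(\eta)\},$$

$$\hat N=\sigma^2s^2\{\lambda+O(\eta)\},\qquad \hat Q=\sigma^2s^2(\lambda+y^2)\{1+O(\eta)\}.$$

*Proof.* The $K_i(x)$ are nonnegative and sum to one. At most $2kh+2$ of them are nonzero, and these equal $(kh)^{-1}K\{(x-x_i)/h\}+O\{(kh)^{-2}\}$. Also,

$$\mathrm E\tilde p(x)=\int K(z)p(x-hz)\,dz+O(k^{-1}).$$

Taylor expansion and Riemann sums give the mean and variance. Hoeffding's inequality bounds the moments, and Lindeberg's theorem gives normality.

For any response rates in $[0,1]^k$, the average probit log likelihood is strongly concave on $\Theta$, with a constant not depending on the rates or on $k\ge2$. Its gradient is

$$k^{-1}\sum_i\{\bar Y_i-\Phi(\theta_1+\theta_2x_i)\}W_\theta(x_i)(1,x_i)^{\mathsf T},$$

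where $W_\theta$ is the function in (2) at parameter $\theta$. Hence $|\hat\theta-\theta_0|$ is at most $C$ times the norm of this gradient at $\theta_0$. By (2), that gradient has mean $O(k^{-1})$. Likewise, the first-order conditions for the two constrained maxima give

$$|\hat\theta^*-\hat\theta|\le C\Big|k^{-1}\sum_i(\bar Y_i^*-\bar Y_i)W_{\hat\theta}(x_i)(1,x_i)^{\mathsf T}\Big|.$$

Thus $\mathrm E^*(\hat q^*-\hat q)^2\le C/n$ for every data set.

By Hoeffding's inequality, outside an event of probability smaller than every power of $n$,

$$|\hat\theta-\theta_0|\le n^{-1/2}\log n,\qquad|\xi|\le\log n,\qquad|\mathrm{se}^2-\mathrm{var}(\tilde p)|\le\sigma^3\log n .$$

Uniformity in $x$ follows from a union bound over a grid of polynomial size, because the $K_i$ are Lipschitz with polynomially bounded constants. Since $n^{-1/2}=\sigma h^{1/2}$, this proves the first three assertions of (ii).

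Finally, $\tilde p^*$ has bootstrap mean $\tilde p$ and variance $\lambda\,\mathrm{se}^2$. The Cauchy–Schwarz and Minkowski inequalities give

$$\hat N=\lambda\,\mathrm{se}^2+O(\sigma n^{-1/2}),\qquad \hat Q^{1/2}=(\lambda\,\mathrm{se}^2+D^2)^{1/2}+O(n^{-1/2}),$$

which prove the other two. ∎

All the curve estimates lie in $[0,1]$, so $\Omega^c$ contributes negligibly to their risks. We work on $\Omega$ from now on. With $G=\omega D/(\sigma s)$,

$$\mathcal E(\omega)=\sigma^2\int_Is^2\,\mathrm E(G^2-2\xi G)\,dx. \tag{A.1}$$

For a deterministic weight, $\mathcal E(\omega)=\int_I(\omega^2Q-2\omega N)$. When $a>1/5$, Lemma 1 gives $\mathrm E\xi=O(\eta)$ and

$$Q=\sigma^2s^2(1+u^2)\{1+O(\eta)\},\qquad N=\sigma^2s^2\{1+u\,\mathrm E\xi+O(\eta)\}. \tag{A.2}$$

## Appendix B: Proofs of Theorems 1 and 2

We treat a weight $\psi(T,V)$ satisfying (4), with any $\gamma$ and any $a\ge1/5$. Rules are the special case without $V$. By Lemma 1,

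$$T=y+O(\eta)(1+|y|),\qquad G=(1+\delta)g(T,V),\qquad\delta=O(\eta). \tag{B.1}$$

Lemma 1 also gives $\hat\omega_L=\{1+O(\eta)\}\psi_\lambda(T)$. Truncation preserves this relation because $\psi_\lambda\le1$. Thus (B.1) holds for $\hat\omega_L$ as well, with $g(y)=y\psi_\lambda(y)$.

*Step 1: separating the tail.* The function $g$ need not be integrable, so we subtract its tail. Write $G=\gamma g_0(u)+R_1+R_2$, where

$$R_1=(1+\delta)\{g(T,V)-\gamma g_0(T)\}+\gamma\{g_0(y)-g_0(u)\},$$

$$R_2=\gamma\{(1+\delta)g_0(T)-g_0(y)\}.$$

We have $|g_0'(t)|\le(1+t^2)^{-1}$. For $t$ between $u$ and $y$, we have $1+u^2\le2(1+t^2)(1+\xi^2)$. For $t$ between $y$ and $T$, the ratio $(1+|t|)/(1+|y|)$ is bounded above and below. Together with (4), these facts give

$$|R_1|\le\frac{M}{1+u^2},\qquad|R_2|\le\frac{\eta M}{1+|u|},\qquad G^2\le\frac{M}{1+u^2},$$

where $M$ is a fixed polynomial in $|\xi|$ and $|V|$. Put $F_n(x)=\mathrm E(G^2-2\xi R_1)$. Then

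$$\mathrm E(G^2-2\xi G)=F_n-2\gamma\frac bs\,g_0(u)+\frac{O(\eta)}{1+|u|},\qquad|F_n|\le\frac{C}{1+u^2}. \tag{B.2}$$

Suppose that $x_n\to z$ and $u(x_n)\to u_0$. The limit $\xi_0$ has no atoms, so the continuous mapping theorem and uniform integrability give

$$F_n(x_n)\to F(u_0)=\mathrm E\big[g(u_0+\xi_0,V_0)^2-2\xi_0\{g(u_0+\xi_0,V_0)-\gamma g_0(u_0)\}\big]. \tag{B.3}$$

Nothing in this step requires the zeros to be simple.

*Step 2: integrating through a crossing.* With simple zeros, $\int_I(1+|u|)^{-1}dx=O(\sigma\log n)$. The remainder in (B.2) therefore integrates to $o(\sigma)$. Outside fixed neighborhoods of the zeros, $F_n=O(\sigma^2)$.

Near a zero $z$, substitute $x=z+\sigma t$. Then $u\to t\Delta'(z)/s(z)$ and $|u|\ge|t|/C$. By dominated convergence, this neighborhood contributes

$$\frac{s(z)^3}{|\Delta'(z)|}\int F(u)\,du$$

to the limit of $\sigma^{-1}\int_Is^2F_n$.

For each real $t$, $\int\{g_0(u+t)-g_0(u)\}\,du=0$, because the integrand is integrable and $g_0$ vanishes at both infinities. Fubini's theorem and a translation now yield

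$$\int F(u)\,du=\mathrm E\int\big[g(y,V_0)^2-2\xi_0\{g(y,V_0)-\gamma g_0(y)\}\big]\,dy. \tag{B.4}$$

For a rule, $g-\gamma g_0$ is odd and integrable, so (B.4) equals $\kappa(\psi)$.

*Step 3: the bias term.* The middle term of (B.2) contributes

$$-2\gamma\int_I\frac{s^2b\,\Delta}{\Delta^2+\sigma^2s^2}\,dx$$

to $\sigma^{-3}\mathcal E$. Near a zero, use $t=\Delta/s$ as the variable. The integral takes the form $\int f(t)\,t/(t^2+\sigma^2)\,dt$ over a symmetric interval, with $f$ continuously differentiable. Subtracting $f(0)$ shows that it converges to $\mathrm{PV}\int f(t)/t\,dt$. Principal values are unchanged by this smooth change of variable. This proves (3) and (5). Theorem 1(b) follows from

$$\int\frac{\lambda^2y^2}{(\lambda+y^2)^2}\,dy=\frac\pi2\lambda^{3/2}.$$

*The ideal weight.* The substitution in Step 2 gives $\int_Is^2(1+u^2)^{-1}dx=\pi\Lambda\sigma+o(\sigma)$. By (A.2), the weight $(1+u^2)^{-1}$ has excess risk $-\pi\Lambda\sigma^3+o(\sigma^3)$, and $\omega_0$ does at least as well. Conversely,

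$$-\mathcal E(\omega_0)\le\int_I\frac{N^2}{Q}\le\pi\Lambda\sigma^3+o(\sigma^3)+C\sigma^2\sup_I(\mathrm E\xi)^2 .$$

The last term is $O(h^4+k^{-2})$, which is $o(\sigma^3)$ when $a>3/11$. This proves Theorem 1(c).

*The equivalence in Theorem 2.* If $\mathrm E(\xi_0\mid V_0)=0$, the limit in (5) is nonnegative. In addition, $\mathrm E\{s(z)\xi_0-f(V_0)\}^2\ge s(z)^2\mathrm E\xi_0^2$ for every $f$. Thus both statements fail.

Otherwise there is a continuous $f$ with $|f|\le1$ and $\mathrm E\{\xi_0f(V_0)\}>0$. A small multiple of $f$ reduces the limiting mean squared error. Moreover, for $0<\varepsilon\le1/2$, the weight

$$\psi(y,v)=\varepsilon\{1+yf(v)\}\,1(|y|\le1)$$

is allowed. Its limit in (5) is at most $\Lambda[8\varepsilon^2-4\varepsilon\mathrm E\{\xi_0f(V_0)\}]/3$, which is negative for small $\varepsilon$. Thus both statements hold. ∎

## Appendix C: Proofs of Theorems 3 and 4

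Here $b=0$, and the limit in (B.3) is the even function

$$e(u)=\mathrm E\{g(u+Z)^2-2Zg(u+Z)\}.$$

*Proof of Theorem 3.* Near a zero $z_j$ of order $r_j$, substitute $x=z_j+\sigma^{1/r_j}t$. Then $|u|\ge|t|^{r_j}/C$ and $u\to A_jt^{r_j}$, where $A_j=\Delta^{(r_j)}(z_j)/\{r_j!\,s(z_j)\}$. The remainder in (B.2) integrates to $o(\sigma^{1/r})$. With $\beta=1/r$, dominated convergence gives

$$\sigma^{-2-\beta}\mathcal E(\hat\omega_L)\to\beta\sum_{j:\,r_j=r}\frac{s(z_j)^2}{|A_j|^{\beta}}\int e(u)|u|^{\beta-1}\,du. \tag{C.1}$$

It remains to determine the sign of the integral. Gaussian integration by parts gives $e(u)=\mathrm E(g^2-2g')(u+Z)$, where $g(y)=\lambda y/(\lambda+y^2)$. Put $l=\lambda^{1/2}$. The Fourier transforms of $(\lambda+y^2)^{-1}$ and $(\lambda+y^2)^{-2}$ are

$$\frac\pi l\exp(-l|t|)\qquad\text{and}\qquad\frac{\pi}{2l^3}(1+l|t|)\exp(-l|t|).$$

The transform of $e$ is therefore

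$$\hat e(t)=\frac{\pi\lambda}{2}\{l-(\lambda+4)|t|\}\exp(-l|t|-t^2/2).$$

Both $e$ and $\hat e$ are bounded and integrable. Write $|u|^{\beta-1}$ as a scale mixture of Gaussian functions and apply Parseval's identity. This shows that the integral in (C.1) is a positive multiple of $\int\hat e(t)|t|^{-\beta}dt$. It thus has the sign of $lM_0-(\lambda+4)M_1$, where

$$M_j=\int_0^\infty t^{j-\beta}\exp(-lt-t^2/2)\,dt .$$

Integration by parts gives $(j+1-\beta)M_j=lM_{j+1}+M_{j+2}$. The case $j=1$ yields $lM_2<(2-\beta)M_1$. The case $j=0$ then yields $(1-\beta)lM_0<(\lambda+2-\beta)M_1$. Because $\beta\le1/2$ and $\lambda\le1$,

$$lM_0<\Big(1+\frac{\lambda+1}{1-\beta}\Big)M_1\le(2\lambda+3)M_1\le(\lambda+4)M_1 .$$

Hence the limit in (C.1) is negative. ∎

*Proof of Theorem 4.* When $p=q$, we have $u\equiv0$. By (B.2) and (B.3), $\sigma^{-2}\mathcal E\to e(0)\int_Is^2$. Since $e(0)=\rho(\psi)-1$ and $\mathrm{MISE}(\tilde p)\sim\sigma^2\int_Is^2$, the first assertion follows.

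For real $\nu$,

$$\kappa(\psi)+(2\pi)^{1/2}\exp(\nu)\rho(\psi)=\int y^2\big[\psi^2+\exp(\nu-y^2/2)(1-\psi)^2\big]\,dy .$$

For $y\ne0$, the integrand is uniquely minimized by (6). Along the family (6), $\rho$ decreases continuously from one to zero. This proves optimality and uniqueness.

As $\nu\to\infty$, the substitution $y=(2\nu)^{1/2}t$ gives $\kappa\sim\tfrac23(2\nu)^{3/2}$. The bounds

$$\tfrac14\,1(y^2>2\nu)\le(1-\psi)^2\le\min\{1,\exp(y^2/2-\nu)\}$$

give $\log(1/\rho)\sim\nu$, which completes the proof. ∎

## Appendix D: Proofs of Theorems 5 and 6

Let $J$ be either $I$ or $[x-d,x+d]$, and let $\hat\omega_J$ be the corresponding weight in (1). A bar denotes the average over $J$ with weight $s^2$. Put

$$\omega_J=\frac{\lambda}{\lambda+1+\overline{u^2}} .$$

**LEMMA 2:** *If $a>1/5$ and (7) holds, then $\hat\omega_J\le C\omega_J\log^2n$ on $\Omega$, and $\mathrm E|\hat\omega_J-\omega_J|\le\eta\,\omega_J$. For the moving window, uniformly in $x\in I$,*

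$$1+\overline{u^2}=\{1+o(1)\}\{1+u(x)^2+d^2u'(x)^2/3\}. \tag{D.1}$$

*Proof.* By Lemma 1, on $\Omega$,

$$\hat\omega_J=\frac{\lambda\{1+O(\eta)\}}{\lambda+\overline{y^2}},\qquad 1+\overline{u^2}\le C(\lambda+\overline{y^2})\log^2n .$$

This gives the first bound.

The variable $y^2-1-u^2=\xi^2-1+2u\xi$ has mean $O(\eta)(1+|u|)$ and variance at most $C(1+u^2)$. Its values at doses more than $3h$ apart are independent. Its average over $J$ therefore has variance at most $C(h/|J|)(1+\overline{u^2})$. Since $h/|J|\le\eta$,

$$\mathrm E\big|\overline{y^2}-1-\overline{u^2}\big|\le\eta(1+\overline{u^2}).$$

The last two displays give the second bound.

For (D.1), expand $u(x')=u(x)+u'(x)(x'-x)+O(d^2/\sigma)$. By (7), $d^2/\sigma\to0$, and $s^2$ varies by a factor $1+O(d)$ over the window. ∎

*Proof of Theorem 5.* On $\Omega$, $|D|/(\sigma s)\le C(1+|u|)\log n$. Use Lemma 2 to replace $\hat\omega_J$ by $\omega_J$ in (A.1), and then apply (A.2). With $H=\omega_J(1+|u|)$, this gives

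$$\sigma^{-2}\mathcal E(\hat\omega_J)=\int_Is^2\{\omega_J^2(1+u^2)-2\omega_J\}\,dx+O(\eta)\int_I(H+H^2)\,dx. \tag{D.2}$$

(a) Here $u\equiv0$ and $\omega_J=\lambda/(1+\lambda)$, so the relative MISE tends to $(1+\lambda)^{-2}$. The function $f(t)=t^3/(\lambda+t)^2$ has $f''(t)=6\lambda^2t/(\lambda+t)^4>0$ for $t>0$. By Jensen's inequality,

$$\rho(\psi_\lambda)=\mathrm Ef(Z^2)>f(1)=(1+\lambda)^{-2}.$$

(b) For the global weight, $\omega_I=O(\sigma^2)$ and $u=O(\sigma^{-1})$. Thus (D.2) is $O(\sigma^2+\eta\sigma)=o(\sigma)$.

For the window, (D.1) gives $H\le C/(1+|u|)$, so the remainder in (D.2) is $o(\sigma)$. The main integrand is bounded in absolute value by $C\omega_J$. This is $O(\sigma^2)$ away from the zeros, and at most $C\sigma^2/\{(x-z)^2+d^2\}$ near a simple zero $z$. Its integral is $O(\sigma^2/d)=o(\sigma)$.

(c) Near a zero of order $r\ge2$, substitute $x=z+\sigma^{1/r}t$. For fixed $t$, $d\,u'(x)=O(d\sigma^{-1/r})\to0$. By (D.1), (D.2), and dominated convergence, (C.1) holds for $\hat\omega_W$ with $e(u)$ replaced by $w^2(1+u^2)-2w$, where $w=\lambda/(\lambda+1+u^2)$. This function is strictly negative because $w(1+u^2)<1$. ∎

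*Proof of Theorem 6.* For $a>1/5$, the bounds in Lemmas 1 and 2 use only bounds on $p$, $1/\{p(1-p)\}$, and the first two derivatives of $p$. They therefore hold uniformly over $\mathcal P$. Since $\mathcal P$ is small, $\theta_0$ is interior to $\Theta$, the slope $p'$ is bounded away from zero, and $\mathrm{ED}_\alpha$ stays away from the ends of $I$.

On $\Omega$, the mixtures are continuous. Whenever $\sup_I|\hat p_\omega-p|$ is small, a solution of $\hat p_\omega=\alpha$ thus exists, and

$$|\widehat{\mathrm{ED}}_\alpha-\mathrm{ED}_\alpha|\le C\sup_I|\hat p_\omega-p| .$$

Also on $\Omega$,

$$p-\hat p_\omega=\omega\Delta+O(\sigma\log n). \tag{D.3}$$

The local and window weights are at most $\min\{1,C\log^2n/(1+u^2)\}$. Hence $|\omega\Delta|\le C\sigma\log n$, which proves their bound.

For the global weight, let $L=(\int_I\Delta^2)^{1/2}$. On an interval of length $\ell$, $\Delta$ is within $C\ell^2$ of an affine function, so $\sup_I|\Delta|\le C(\ell^{-1/2}L+\ell^2)$. Taking $\ell$ proportional to $L^{2/5}$ gives $\sup_I|\Delta|\le CL^{4/5}$. Therefore

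$$\omega_I\sup_I|\Delta|\le\frac{C\sigma^2L^{4/5}}{\sigma^2+L^2}\le C\sigma^{4/5}.$$

Lemma 2 and (D.3) now give the upper bound.

For the lower bound, choose a smooth, even, compactly supported $B$ with $B(0)=1$ and $\int B=0$. Put $\tau=\sigma^{2/5}$ and

$$p(x)=q_0(x)+\varepsilon\tau^2\,\frac{B\{(x-x_0)/\tau\}}{W(x)},$$

with $W$ evaluated at $q_0$. For a small fixed $\varepsilon>0$ and large $n$, this curve belongs to $\mathcal P$, and (2) shows that $q=q_0$. Since $L^2\le C\tau^5=C\sigma^2$, Lemma 2 shows that $\mathrm E\hat\omega_G$ is bounded away from zero.

On $\Omega$, $\sup_I|\hat p_\omega-q_0|=O(\tau^2)$. Every solution $\hat x$ of $\hat p_\omega=\alpha$ therefore lies within $O(\tau^2)=o(\tau)$ of $x_0$, so that $\Delta(\hat x)\ge\tau^2/C$. By (D.3),

$$\hat x-\mathrm{ED}_\alpha\ge\hat\omega_G\tau^2/C-C\sigma\log n .$$

The same inequality holds for any point between two solutions. Taking expectations gives a lower bound of order $\tau^2=\sigma^{4/5}$. ∎

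## References

Bickel, P. J. (1983). Minimax estimation of the mean of a normal distribution subject to doing well at a point. In *Recent Advances in Statistics*, 511–528. New York: Academic Press.

Blyth, C. R. (1951). On minimax statistical decision procedures and their admissibility. *Annals of Mathematical Statistics* **22**, 22–42.

Brown, L. D. and Low, M. G. (1996). A constrained risk inequality with applications to nonparametric functional estimation. *The Annals of Statistics* **24**, 2524–2535.

Buckland, S. T., Burnham, K. P., and Augustin, N. H. (1997). Model selection: An integral part of inference. *Biometrics* **53**, 603–618.

Cai, T. T. and Silverman, B. W. (2001). Incorporating information on neighbouring coefficients into wavelet estimation. *Sankhyā, Series B* **63**, 127–148.

Fan, Y. and Ullah, A. (1999). Asymptotic normality of a combined regression estimator. *Journal of Multivariate Analysis* **71**, 191–240.

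Hall, P. and Kang, K.-H. (2005). Bandwidth choice for nonparametric classification. *The Annals of Statistics* **33**, 284–306.

Lee, S. M. S. and Soleymani, M. (2015). A simple formula for mixing estimators with different convergence rates. *Journal of the American Statistical Association* **110**, 1463–1478.

Leeb, H. and Pötscher, B. M. (2008). Sparse estimators and the oracle property, or the return of Hodges' estimator. *Journal of Econometrics* **142**, 201–211.

Magnus, J. R. (2002). Estimation of the mean of a univariate normal distribution with known variance. *The Econometrics Journal* **5**, 225–236.

Mays, J. E., Birch, J. B., and Starnes, B. A. (2001). Model robust regression: Combining parametric, nonparametric, and semiparametric methods. *Journal of Nonparametric Statistics* **13**, 245–277.

Müller, H. G. and Schmitt, T. (1988). Kernel and probit estimates in quantal bioassay. *Journal of the American Statistical Association* **83**, 750–759.

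Nottingham, Q. J. and Birch, J. B. (2000). A semiparametric approach to analysing dose–response data. *Statistics in Medicine* **19**, 389–404.

Olkin, I. and Spiegelman, C. H. (1987). A semiparametric approach to density estimation. *Journal of the American Statistical Association* **82**, 858–865.

Pitman, E. J. G. (1939). The estimation of the location and scale parameters of a continuous population of any given form. *Biometrika* **30**, 391–421.

Thompson, J. R. (1968). Some shrinkage techniques for estimating the mean. *Journal of the American Statistical Association* **63**, 113–122.

Yuan, Y. and Yin, G. (2011). Dose–response curve estimation: A semiparametric mixture approach. *Biometrics* **67**, 1543–1554.
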